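# The Dimension of the Failure Set of Pseudo-Transient Continuation for Semismooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-transient continuation looks for a steady state of a differential-algebraic equation by following a trajectory with steps that grow as the residual falls. A theorem of Fowler and Kelley asserts that, for semismooth problems of index one with a stable steady state, a small first step guarantees convergence. We give a piecewise linear counterexample and then determine how much of the assertion survives.

Let the constraint on $\mathbb R^N$ be semismooth of order $p\in[0,1]$, let all its generalized Jacobians satisfy the index-one condition, and let each initial point fix its own level of the constraint. We identify a null set of initial points, of Hausdorff dimension at most $N-p/(1+p)$, outside which the iteration is a first order integrator on finite time intervals. Outside this set, with exact generalized Jacobians and a small first step and forcing term, it also converges to the limit of the trajectory, provided that limit is a dissipative, semismooth steady state. The dimension bound is sharp when there are at least two differential variables. For every $p$ we construct a system, and a choice of generalized Jacobians, for which the method fails for all small first steps on a set of exactly that dimension.

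**Key words.** Pseudo-transient continuation, semismooth functions, differential-algebraic equations, Hausdorff dimension

**AMS subject classifications.** 65H10, 65L80, 49J52, 28A78

## 1. Introduction

In this paper we find the largest possible dimension of the set of initial data from which pseudo-transient continuation ($\Psi tc$) fails on a semismooth differential-algebraic equation (DAE) of index one.

Convergence of $\Psi tc$ for smooth problems was proved in [3, 10]. Fowler and Kelley [8, Theorem 4.3] state an extension to semismooth DAEs. It rests on the error estimate $O(\delta^p+nh)$ after $n$ steps, where $\delta$ is the largest step, $p$ is the order of semismoothness, and $h$ measures the error in the generalized Jacobian. Their argument takes the semismoothness estimate to be uniform along a compact trajectory. It need not be, and both the estimate and the convergence can fail for a constraint with three affine pieces.

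We show that $p$ has a different role. Under Assumption 2.2 below, the error is $O(\delta+h)$, for every $p$, unless the initial point lies in an exceptional set. This set has measure zero and codimension at least $p/(1+p)$. Our main construction, which uses two differential variables and one algebraic variable, shows that $\Psi tc$ can fail outright on a set of this codimension. For strongly semismooth problems, therefore, the failure set can have dimension $N-1/2$ and no more.

In these statements the initial point varies in $\mathbb R^N$ and determines the level of the constraint. This cannot be avoided, since on one fixed level the method can fail for an open set of consistent data. We do not determine the best bound for systems with a single differential variable.

Apart from [8], the closest work concerns path-following for parametric inclusions. The method of [5] solves linearized variational inequalities, and so resolves the kinks exactly. Roubal and Valdman [13] use semismooth* Newton steps, and their uniform error bound assumes uniform semismoothness* along the path. We assume no uniformity and do not modify the algorithm.

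Several ingredients have classical models. Generic avoidance of corners is standard in piecewise linear path-following [6], and semismooth maps are known to be strictly differentiable almost everywhere [9]. Our stratification follows the cone argument for singular sets of convex functions [1]. Our covering argument is that of the quantitative Sard theorem [14], where $1/(1+p)$ is the dimension bound for critical values of $C^{1,p}$ functions on the line. The examples are built from the familiar two-cycle of Newton's method on an S-shaped function.

In §2 we fix the setting. We estimate the exceptional set in §3 and prove convergence outside it in §4. The examples are in §5.

## 2. Previous results

Norms are Euclidean, and $C$ denotes a constant that may change from line to line. We use standard facts about Hausdorff dimension, including the mass distribution principle [7].

### 2.1. Nonsmooth analysis

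Let $g$ be locally Lipschitz. Its generalized Jacobian $\partial g(x)$ is the convex hull of the limits of Jacobians at points of differentiability tending to $x$. We use three facts from [2].

- The set $\partial g(x)$ is nonempty, convex and compact, and it is upper semicontinuous in $x$.
- (Mean value theorem.) $g(y)-g(x)=W(y-x)$ for some $W\in\operatorname{co}\partial g([x,y])$.
- (Inverse function theorem.) A map of $\mathbb R^N$ whose generalized Jacobians at $x$ are all nonsingular is a bi-Lipschitz homeomorphism near $x$.

**Definition 2.1** (see [12]). The map $g$ is *semismooth* at $z$ if it is directionally differentiable at $z$ and
$$\sup_{W\in\partial g(z+d)}\|g(z+d)-g(z)-Wd\|=o(\|d\|).$$
It is semismooth *of order* $p\in(0,1]$ if this quantity is also $O(\|d\|^{1+p})$. Order $0$ means semismooth.

Semismoothness implies that $Wd-g'(z;d)=o(\|d\|)$ for $W\in\partial g(z+d)$ [12].

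### 2.2. Pseudo-transient continuation

Write $x=(u,v)\in\mathbb R^{N_1}\times\mathbb R^{N_2}=\mathbb R^N$. Let $f:\mathbb R^N\to\mathbb R^{N_1}$ and $g:\mathbb R^N\to\mathbb R^{N_2}$ be locally Lipschitz.

**Assumption 2.2.** The set $\Omega\subset\mathbb R^N$ is open and $p\in[0,1]$. At each $x\in\Omega$ the map $g$ is semismooth of order $p$, and $W_v$ is nonsingular for every $W=(W_u,W_v)\in\partial g(x)$.

This assumption is in force throughout §§3–4. Given $x_0\in\Omega$, put $c=g(x_0)$, $F=(f,g-c)$ and $D=\operatorname{diag}(I,0)$. The DAE is
$$Dx'=-F(x),\qquad x(0)=x_0. \tag{2.1}$$
Let $\Lambda(x)=(u,g(x))$ and $\Lambda_Wd=(d^u,Wd)$, where $d^u$ is the $u$-component of $d$. The map $\Lambda$ is locally bi-Lipschitz on $\Omega$. In the coordinates it defines, (2.1) is the Lipschitz ODE $(u,c)'=(-f\circ\Lambda^{-1},0)$. Hence (2.1) defines a local flow $\varphi_t$ on $\Omega$ that is locally Lipschitz in $(t,x_0)$.

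As in [8], the iteration is $x_{n+1}=x_n+s_n$, where
$$\|(\delta_n^{-1}D+V_n)s_n+F(x_n)\|\le\eta\|F(x_n)\|, \tag{2.2}$$
$$\|V_n-\bar V_n\|\le h,\qquad \bar V_n\in\partial F(\bar x_n),\qquad \|\bar x_n-x_n\|\le h. \tag{2.3}$$
After a constant is absorbed into $h$, (2.3) covers the difference Jacobians of [8, Theorem 3.1]. We call the iteration *exact* if $h=\eta=0$. It is then the linearly implicit Euler method, which has order one for smooth problems [4].

We put $t_n=\sum_{j<n}\delta_j$. In $\Psi tc$ the steps follow the SER rule [11],
$$\delta_n=\min\{\delta_{n-1}\|F(x_{n-1})\|/\|F(x_n)\|,\ \delta_{\max}\}, \tag{2.4}$$
with $\delta_{\max}$ fixed. The iteration stops if $F(x_n)=0$.

## 3. The exceptional set

For $z\in\Omega$ let $L(z)$ be the subspace on which all elements of $\partial g(z)$ agree. The velocity predicted at $z$ by a matrix $W$ is
$$X_W=\Lambda_W^{-1}(-f(z),0).$$

**Definition 3.1.** The point $z$ is *passable* if one of the following holds:

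- (a) $f(z)=0$;
- (b) $L(z)=\mathbb R^N$;
- (c) $\dim L(z)=N-1$, and $X_W\notin L(z)$ for all $W\in\partial g(z)$.

The *exceptional set* $E$ consists of the $x_0\in\Omega$ whose forward trajectory in $\Omega$ contains a point that is not passable.

**Theorem 3.2.** *Under Assumption 2.2, $E$ has Lebesgue measure zero and $\dim_HE\le N-p/(1+p)$.*

*Proof.* Let $Z(\theta,r)$ be the set of $z\in\Omega$ such that
$$\|g(y)-g(z)-W(y-z)\|\le\theta\|y-z\|\quad\text{whenever }\|y-z\|\le r,\ W\in\partial g(y).$$
For each $\theta>0$ these sets increase to $\Omega$ as $r\downarrow0$.

The seminorm $\max_{W,W'\in\partial g(z)}\|(W-W')d\|$ has kernel $L(z)$. It is therefore at least $\operatorname{dist}(d,L(z))/M(z)$ for some finite $M(z)$. Suppose $z'\in Z(\theta,r)$, $\|z-z'\|\le r$ and $W\in\partial g(z)$. The estimate at $z'$, with $y=z$, gives
$$\begin{aligned}\|g(z')-g(z)-W(z'-z)\|&\le\theta\|z'-z\|,\\ \operatorname{dist}(z'-z,L(z))&\le2M(z)\theta\|z'-z\|.\end{aligned} \tag{3.1}$$

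The nonpassable points form a countable union of bounded sets $\Sigma$, each with the following properties for some $M,t_\Sigma>0$ and some subspace $L_0$ of dimension $i\le N-1$.

- On $\Sigma$ we have $M(z)\le M$, $\|f(z)\|\ge1/M$ and $\dim L(z)=i$.
- The orthogonal projections onto $L(z)$ and $L_0$ differ by at most $1/4$ in norm.
- $\Sigma\subset Z(1/(8M),\operatorname{diam}\Sigma)$.
- For $|t|\le2t_\Sigma$ the flow is Lipschitz on a neighborhood of $\overline\Sigma$ and stays in one bi-Lipschitz chart of $\Lambda$.

By (3.1), $\operatorname{dist}(z'-z,L_0)\le\frac12\|z'-z\|$ for $z,z'\in\Sigma$. Thus $\Sigma$ is a Lipschitz image of a bounded subset of $L_0$.

For $A\subset\Sigma$ put $\hat A=\{\varphi_t(z):z\in A,\ |t|\le t_\Sigma\}$. The set $E$ is covered by the images of the sets $\hat\Sigma$ under the locally Lipschitz maps $\varphi_q$, $q\in\mathbb Q$, taken where they are defined. So it suffices to prove the assertions for $\hat\Sigma$. If $i\le N-2$, then $\dim_H\hat\Sigma\le N-1$, and both follow.

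Let $i=N-1$. We claim that, for small $r$ and $r\le\theta\le1$, the set $A=\Sigma\cap Z(\theta,r)$ satisfies
$$\hat A\ \text{ is covered by }\ C\theta(\theta r)^{-N}\ \text{ sets of diameter at most }\ C\theta r, \tag{3.2}$$
with $C$ independent of $r$ and $\theta$.

Split $A$ into $O(r^{1-N})$ parts of diameter at most $r$, and fix $z$ in one part. Since $z$ is not passable, $X_W\in L(z)$ for some $W\in\partial g(z)$. The hyperplane $\Pi=\Lambda_WL(z)$ therefore contains $Y=(-f(z),0)$. By (3.1), every $z'$ in the same part satisfies
$$\Lambda(z')=\Lambda(z)+aY+b+O(\theta r),\qquad b\in\Pi\cap Y^\perp,\quad |a|+\|b\|\le Cr.$$
Along the trajectory from $z'$ to $\varphi_{-a}(z')$ we have $f=f(z)+O(r)$. Since $r^2\le\theta r$,
$$\Lambda(\varphi_{-a}(z'))=\Lambda(z)+b+O(\theta r).$$
The space $\Pi\cap Y^\perp$ has dimension $N-2$, so the points $\varphi_{-a}(z')$ lie in $O(\theta^{2-N})$ sets of diameter $O(\theta r)$. Flowing one such set for $|t|\le2t_\Sigma$ gives $O(1/(\theta r))$ sets of comparable diameter. The product of the three counts is $O(\theta(\theta r)^{-N})$, which proves (3.2).

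By (3.2), $\hat A$ has outer measure at most $C\theta$. Lebesgue outer measure is continuous along increasing unions. Letting $r\downarrow0$ and then $\theta\downarrow0$ shows that $\hat\Sigma$ is null.

If $p>0$, then $\Sigma$ is the union of the sets $\Sigma_j=\Sigma\cap\bigcap_{r\le1/j}Z(jr^p,r)$. With $\theta=jr^p$, (3.2) covers $\hat\Sigma_j$ by $O(r^{p-N(1+p)})$ sets of diameter $O(r^{1+p})$. This gives the dimension bound. □

## 4. Convergence of $\Psi tc$

As in [3, 8, 10], we treat the local and global phases separately.

### 4.1. Local phase

**Assumption 4.1.** The solution of (2.1) exists in $\Omega$ for $t\ge0$ and tends to a zero $x^*\in\Omega$ of $F$. The map $F$ is semismooth at $x^*$. For every $V\in\partial F(x^*)$, the Schur complement $S=V_{uu}-V_{uv}V_{vv}^{-1}V_{vu}$ has positive definite symmetric part.

The last condition is what we mean by *dissipative*. It follows if the resolvent bound of [8, Assumption 4.1] holds on $\partial F(x^*)$, because $(I+\delta S)^{-1}$ is a block of $(D+\delta V)^{-1}D$. We need a radius of convergence that does not depend on the step.

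**Lemma 4.2.** *Let Assumption 4.1 hold and $h=0$. There is $\rho_*>0$ such that, for small $\eta$, the iteration (2.2)–(2.4) converges to $x^*$ whenever $\|x_k-x^*\|\le\rho_*$ for some $k$, whatever the value of $\delta_k>0$.*

*Proof.* On a ball of radius $\rho$ about $x^*$ we have $d^TSd\ge\beta\|d\|^2$ for some $\beta>0$. With $e_n=x_n-x^*$,
$$(\delta_n^{-1}D+V_n)e_{n+1}=\delta_n^{-1}De_n+r_n,\qquad\|r_n\|\le\varepsilon\|e_n\|,$$
where $\varepsilon\to0$ as $\rho,\eta\to0$. Block elimination gives, for some $C_0\ge1$,
$$\|e_{n+1}^u\|\le\frac{\|e_n^u\|+C_0\delta_n\|r_n\|}{1+\beta\delta_n},\qquad\|e_{n+1}\|\le C_0(\|e_{n+1}^u\|+\|r_n\|).$$
Put $m_n=\max\{\|e_n^u\|,\|e_n\|/(2C_0)\}$. If $4C_0^2\varepsilon\le\min\{\beta,1\}$, these inequalities give
$$m_{n+1}\le\frac{1+\beta\delta_n/2}{1+\beta\delta_n}\,m_n.$$
With $\rho_*=\rho/(2C_0)$, the iterates therefore stay in the ball.

There $F(x_n)=V_ne_n+o(\|e_n\|)$ with $V_n^{-1}$ bounded, so $\|F(x_n)\|$ is comparable to $m_n$. Thus $\|F(x_n)\|\le C\|F(x_j)\|$ for $k\le j\le n$. By (2.4), $\delta_n\ge\min\{\delta_k,\delta_{\max}\}/C$, and so $m_n\to0$. □

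### 4.2. Global phase

We first treat the error in $u$ as a given perturbation. Let $x(t)$ solve (2.1) in $\Omega$ on $[0,T]$. An *$\omega$-chain* is a finite sequence $(t_n,y_n)$ in $[0,T]\times\mathbb R^N$, starting at any time $t_0$, such that
$$0\le t_{n+1}-t_n\le\omega,\qquad\|y_0-x(t_0)\|\le\omega,\qquad\|y_n^u-u(t_n)\|\le\omega,$$
$$\|g(y_n)-c+W_n(y_{n+1}-y_n)\|\le\omega\quad\text{for some }W_n\in\partial g(y_n).$$

**Lemma 4.3.** *If $x(t)$ is passable for all $t\in[0,T]$, there is $K$ such that, for small $\omega$, every $\omega$-chain satisfies $\|y_n-x(t_n)\|\le K\omega$.*

*Proof.* For $K\ge1$, a tail of an $\omega$-chain that starts with error at most $K\omega$ is a $K\omega$-chain. By compactness it therefore suffices to treat chains in a small time window about each $t_*\in[0,T]$.

Put $z=x(t_*)$ and $e_n=y_n-x(t_n)$. We work in a ball of small radius $\rho$ about $z$, where $W$ and $\Lambda_W^{-1}$ are bounded. Constants are independent of $\rho$ and $\omega$, and $\varepsilon$ denotes quantities that tend to zero with $\rho$. If $y_n$ is in the ball, the chain conditions bound $\Lambda_{W_n}e_{n+1}$ and give
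$$\|e_{n+1}\|\le C\|g(y_n)-g(x(t_n))-W_ne_n\|+C\omega. \tag{4.1}$$

In case (a) of Definition 3.1 we have $x(t)\equiv z$, and the remainder in (4.1) is at most $\varepsilon\|e_n\|$ by semismoothness. In case (b), $\partial g(z)$ is a singleton, and the mean value theorem gives the same bound. In both cases
$$\|e_{n+1}\|\le\tfrac12\|e_n\|+C\omega. \tag{4.2}$$
For a small window and small $\omega$, this keeps the chain in the ball and proves the result.

In case (c) we show that, except during a time $O(\omega)$, the chain and the trajectory lie on the same side of the kink. Since $\partial g(z)$ is compact and connected, $L(z)$ has a unit normal $\nu$ with $\nu^TX_W\ge\kappa>0$ for all $W$ near $\partial g(z)$.

Put $d_n=y_n-z$ and $a_n=t_n-t_*$. We have $d_{n+1}^u=-a_{n+1}f(z)+O(a_{n+1}^2+\omega)$. Semismoothness at $z$ gives $\|W_nd_{n+1}\|\le\varepsilon\|d_n\|+\omega$. Hence
$$\|d_{n+1}-a_{n+1}X_{W_n}\|\le\varepsilon\|d_n\|+C(a_{n+1}^2+\omega).$$
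By induction $\|d_n\|\le C_1(|a_n|+\omega)$. The chain therefore stays in the ball if $|a_n|,\omega\le\rho/(3C_1)$, which we now require. For $n\ge1$ it follows that
$$\|d_n-a_nX_W\|\le\varepsilon|a_n|+C\omega\quad\text{for some $W$ near }\partial g(z).$$
The mean value theorem, applied to $g(x(t_n))-g(z)=0$, gives the same estimate for $x(t_n)-z$, and hence for $d_0$.

So there are constants $C_2,\vartheta>0$ with the following property. If $\pm a_n\ge C_2\omega$, then $d_n$ and $x(t_n)-z$ both lie in the convex cone
$$\mathcal K_\pm=\{d:\ \pm\nu^Td>\vartheta\|d\|\}.$$

Let $A$ be the common restriction of $\partial g(z)$ to $L(z)$. The mean value theorem gives $g'(z;d+l)=g'(z;d)+Al$ for $l\in L(z)$. Thus $g'(z;\cdot)$ agrees with a linear map $A_\pm$ on the half-space $\pm\nu^Td\ge0$.

Let $d\in\mathcal K_\pm$, $\|d\|\le\rho$ and $W\in\partial g(z+d)$. Then $W-A_\pm$ is small on $L(z)$ by upper semicontinuity, and on $d/\|d\|$ by semismoothness. Hence $\|W-A_\pm\|\le\varepsilon$.

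By the mean value theorem, the remainder in (4.1) is therefore at most $\varepsilon\|e_n\|$ when $|a_n|\ge C_2\omega$. When $|a_n|<C_2\omega$, both $e_n$ and the remainder are $O(\omega)$. So (4.2) holds at every step. □

**Theorem 4.4.** *Let Assumption 2.2 hold, let $x_0\in\Omega\setminus E$, and let $x(t)$ exist in $\Omega$ on $[0,T]$. There are $K,\sigma_0>0$, depending on $x_0$ and $T$, with the following property. If all steps are at most $\delta$ and $\delta+h+\eta\le\sigma_0$, then (2.2)–(2.3) is well defined up to time $T$, and*
$$\|x_n-x(t_n)\|\le K(\delta+h+\eta)\qquad\text{for }t_n\le T.$$

*Proof.* Put $\sigma=\delta+h+\eta$ and $e_j=x_j-x(t_j)$. Suppose that $t_{n+1}\le T$ and that $x_j,\bar x_j$ lie in a fixed compact tube in $\Omega$ about the trajectory for $j\le n$. Let $W_j\in\partial g(\bar x_j)$ consist of the last $N_2$ rows of $\bar V_j$.

Multiplying the first $N_1$ rows of the matrix in (2.2) by $\delta_j$ gives $\Lambda_{W_j}+O(\sigma)$. So the matrix is nonsingular, and $\|s_j\|\le C(\sigma+\|e_j\|)$. The first $N_1$ rows then give
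$$\|e_{j+1}^u\|\le\|e_j^u\|+C\delta_j(\sigma+\|e_j\|).$$
Let $\omega_n=\sigma+\sum_{j\le n}\delta_j\|e_j\|$. This inequality and the last $N_2$ rows show that $\bar x_0,\dots,\bar x_n,x_{n+1}$ is a $C\omega_n$-chain. By Lemma 4.3, $\|e_{n+1}\|\le C'\omega_n$ as long as $\omega_n$ is small.

Induction gives $\omega_n\le\sigma\exp(C't_{n+1})$. For small $\sigma_0$ this keeps $\omega_n$ small and the iterates in the tube. □

**Theorem 4.5.** *Let Assumptions 2.2 and 4.1 hold, with $x_0\notin E$ and $h=0$. If $\delta_0$ and $\eta$ are sufficiently small, then the $\Psi tc$ iteration (2.2)–(2.4) converges to $x^*$.*

*Proof.* We may assume $x_0\ne x^*$, so that $f(x(t))$ never vanishes. Choose $T>1$ with $\|x(t)-x^*\|\le\rho_*/2$ for $t\ge T-1$. Near $x([0,T])$, $\|F\|$ lies between two positive constants. By (2.4), Theorem 4.4 and induction, $\delta_0/C\le\delta_n\le C\delta_0$ while $t_n\le T$. Hence some $t_k$ lies in $[T-1,T]$, and $\|x_k-x^*\|\le\rho_*$. Now apply Lemma 4.2. □

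## 5. Examples

All iterations in this section are exact. We write $s_+=\max\{s,0\}$.

### 5.1. A piecewise linear example

Let $N_1=N_2=1$, $a=1-u$, and
$$f=u,\qquad g=\min\{v+a,\ \max\{v-a,\ 4v\}\}.$$
Take any $u_0>1$ and $v_0=u_0-1$, so that $c=0$. The solution is $u=u_0e^{-t}$, $v=(u-1)_+$, and $x^*=0$. At the vertex $(1,0)$ we select the gradient of $v+a$.

**Proposition 5.1.** *For every sequence of positive steps, $|v_n|=|1-u_n|$ for all $n$. With SER and any $\delta_0>0$, the steps are bounded below and the iterates approach the two-cycle $(0,\pm1)$.*

*Proof.* We have $u_{n+1}=u_n/(1+\delta_n)$, and $x_{n+1}$ is a zero of the affine piece of $g$ used at $x_n$. While $a_n\le0$ that piece is $v+a$, so $v_{n+1}=-a_{n+1}$. For $a>0$, the active piece at $v=-a$ is $v-a$, and the active piece at $v=a$ is $v+a$. So $v_n$ alternates between $-a_n$ and $a_n$. The residual norms lie between two positive constants. Hence the SER steps are bounded below and $u_n\to0$. □

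This example satisfies the hypotheses of [8, Theorem 4.3]. The map $F$ is semismooth of order one, $1\le V_{vv}\le4$, and $V=\operatorname{diag}(1,4)$ near $x^*$. Consistent solutions near the trajectory stay near it and tend to $x^*$. The matrices $(\delta^{-1}D+V)^{-1}$ and $(D+\delta V)^{-1}D$ are uniformly bounded.

The last property is how we read part 5 of [8, Assumption 4.2]. As printed, that part would bound $\delta^{-1}D$ uniformly in $\delta$, which is evidently a misprint.

### 5.2. A failure set of maximal dimension

**Theorem 5.2.** *Let $p\in[0,1]$, $N_1\ge2$ and $N_2\ge1$. There are maps $f,g$, a selection $V(x)\in\partial F(x)$, a number $R_*>0$ and a set $\mathcal F\subset\mathbb R^N$ with the following properties.*

1. *The maps $f$ and $g$ are semismooth of order $p$ everywhere, and Assumption 2.2 holds with $\Omega=\mathbb R^N$.*
2. *Assumption 4.1 holds for every $x_0\in\mathcal F$, and $\dim_H\mathcal F=N-p/(1+p)$.*
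3. *For every $x_0\in\mathcal F$ and every $0<\delta_0\le\min\{R_*,\delta_{\max}\}$, the exact $\Psi tc$ iteration has $\|F(x_n)\|\ge R_*$ for all large $n$.*

The proof occupies the rest of the paper. The construction is a relay of boxes. Each box catches the iteration in a two-cycle. It then uses the cycle to move a differential variable to within $O(\delta_0)$ of a value at which the next, larger box will catch it. Every small $\delta_0$ matches some box that starts the relay, and the last box never releases the iteration.

We first take $u=(\tau,y)\in\mathbb R^2$ and $v\in\mathbb R$.

**Scales.** For $j\ge j_0$ let
$$\ell_j=2^{-j^2},\quad R_j=2^{-\lceil(1+p)(j+2)^2\rceil},\quad q_j=\lfloor4^j/j^2\rfloor,\quad\epsilon_j=R_{j^2},\quad\lambda_j=\frac{\epsilon_j}{R_j\ell_j}.$$
Then $R_{j-1}\ge4^{j+1}R_j$ and $\lambda_{j+1}/\epsilon_j=2^{-4(1+p)j^3+O(j^2)}$. Asymptotic notation refers to large generation numbers and is uniform in the data and in $\delta_0$. We fix $j_0$ so large that the inequalities derived from it hold for all $j\ge j_0$, and put $R_*=R_{j_0}$.

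**The tree.** The root, of generation $j_0$, is $(a,m)=(0,0)$. A node $(a,m)$ of generation $j$ has the children
$$(a+20i\ell_{j+1},\ m-8iR_{j+1}),\qquad1\le i\le q_{j+1}.$$
Note that $m\in R_j\mathbb Z$. The *rectangle* of the node, in the $(\tau,v)$-plane, is
$$[a,a+10\ell_j]\times[m-2R_j,m+R_j].$$
Its *local time* is $r=(\tau-a)/\ell_j$, and its *box* is the part of the rectangle where $2\le r\le9$.

The rectangles of the children lie in
$$[a,a+\ell_j]\times[m-R_j/j,\ m-7R_{j+1}]. \tag{5.1}$$
Any two of them are separated by at least $10\ell_{j+1}$ in $\tau$ and by at least $5R_{j+1}$ in $v$.

Let $\mathcal P$ be the set of points that lie in a rectangle of every generation, and let $\Gamma$ be its projection on the $v$-axis. The boxes are disjoint and accumulate only on $\mathcal P$.

Distribute unit mass equally among children. An interval of length in $[R_{j+1},R_j)$ meets the projection of at most one rectangle of generation $j$, so it has mass at most $2^{-j^2+o(j^2)}$. The mass distribution principle gives
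$$\dim_H\Gamma\ge1/(1+p). \tag{5.2}$$

**The functions.** Outside the boxes let $G(\tau,v)=v$ and $H(\tau,v)=0$. In a box of generation $j$ write $R=R_j$, $w=v-m$ and $\ell'=\ell_{j+1}/40$.

Let $\chi_{\alpha,\beta}(\tau)$ be the trapezoid supported on $\alpha\le r\le\beta$ that rises linearly to $1$ over a $\tau$-interval of length $\ell'$ and falls in the same way. Put
$$b=R\chi_{2,9},\qquad b_1=\tfrac13\chi_{4,8},\qquad\zeta=v+3w-2b.$$
Let $\phi(\tau,s)$ have period one in $s$, with
$$\phi=\min\{\chi_{3,8},\tfrac23(|s|-0.3)_+\}+\big(\min\{b_1,\ 2b_1-3s,\ \tfrac13(2s+1)\}\big)_+\quad\text{for }|s|\le\tfrac12.$$
It is continuous, $0\le\phi\le1/2$, and $-3\le\phi_s\le2/3$. Let
$$\psi(s)=\sum_k(0.4-|s-k-0.4|)_+,$$
where the sum is over the integers $k$ with $|k\epsilon_j-m|\le R/5$. Define
$$G=\min\Big\{v,\ \max\big\{v-b,\ \ \zeta-\epsilon_{j+1}\phi(\tau,\zeta/\epsilon_{j+1}+\tfrac14),\ \ v-\tfrac13(2w+4R)\big\}\Big\},$$
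$$H=-\lambda_j\epsilon_j\min\{\chi_{5,8},\ \psi(v/\epsilon_j+\tfrac14)\}.$$
The root is an exception. There $H=0$, $b$ stays equal to $R$ after it has risen, and the box extends to $\tau=\infty$.

We call the first three expressions in $G$ the *upper*, *lower* and *middle* branches. The fourth is active only for $w\le-R/2$. If $b>0$ and $\phi(\tau,\cdot)=0$, then

- the lower branch is active for $-R/2<w<b/3$;
- the middle branch is active for $b/3<w<2b/3$;
- the upper branch is active for $w>2b/3$.

When $\phi$ is present, $b=R$, and the two thresholds increase by at most $\epsilon_{j+1}$.

With $\chi(\tau)=\min\{1,(\tau-1)_+\}$, the system and the data are
$$f=\big(\max\{-1,\tau-3\},\ \chi(\tau)y-H(\tau,v)\big),\qquad g=G(\tau,v)-y,$$
$$\mathcal F=\{(\tau_0,y_0,v_0):\ -1\le\tau_0<0,\ |y_0|\le R_*/10,\ v_0\in\Gamma\}.$$
For $(\tau,v)\notin\mathcal P$ we select $V(x)=\lim_{s\downarrow0}F'(\tau-s,y,v-s^2)$. On $\mathcal P$ we use the derivative, which exists by the next subsection.

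### 5.3. Verification of the assumptions

Let $\Phi$ be $G-v$ or $H$. In a box of generation $j$ it is piecewise linear and vanishes on the boundary, and
$$|\Phi|\le R_j,\qquad|\Phi_\tau|\le CR_j/\ell_{j+1}\le C4^{-j}\ell_j^p,\qquad|\Phi_v|\le15.$$
Also $G_v\ge1/3$. Thus $\Phi$ is a uniform limit of uniformly Lipschitz functions, and is Lipschitz. Away from $\mathcal P$, $F$ is locally piecewise polynomial and so semismooth of order one.

Let $z\in\mathcal P$, and let $z'$ be a nearby point of a box. Follow the path from the root to the node of that box. Let $i$ be the generation of the first node whose rectangle omits $z$, or the generation of the box if there is none.

The $\tau$-coordinates of $z$ and $z'$ differ by at least $\ell_i$. Both points lie in one rectangle of generation $i-1$, so their $v$-coordinates differ by at most $3R_{i-1}\le3\ell_{i+1}^{1+p}$. The box has generation at least $i$. Therefore
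$$|\Phi(z')|+\sup_{W\in\partial\Phi(z')}|W(z'-z)|\le C4^{-i}\|z'-z\|^{1+p},$$
and $i\to\infty$ as $z'\to z$. It follows that $\Phi$ is differentiable on $\mathcal P$, with derivative zero. The bound $o(\|z'-z\|^{1+p})$ then holds at all points of differentiability, and it passes to limits and convex hulls. This proves part 1.

For $x_0\in\mathcal F$ we have $c=v_0-y_0$ and $|c|\le R_*/5$. Along the solution $\tau\to3$, and $y'=-y$ once $\tau\ge2$. The limit is $x^*=(3,0,(c+2R_*)/4)$. Near it $F$ is affine, with Schur complement $I$. So Assumption 4.1 holds.

By (5.2), $\dim_H\mathcal F\ge3-p/(1+p)$. The reverse inequality will follow from part 3 and Theorems 3.2 and 4.5.

### 5.4. The iteration

Put $\gamma_n=y_n+c$, so that $\gamma_0=v_0$. Let $G_n,H_n$ be the selected linearizations at $(\tau_n,v_n)$. While $\tau_n\le1$ the iteration reads
$$\tau_{n+1}=\tau_n+\delta_n,\quad\gamma_{n+1}=\gamma_n+\delta_nH_n(\tau_{n+1},v_{n+1}),\quad G_n(\tau_{n+1},v_{n+1})=\gamma_{n+1}. \tag{5.3}$$

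**Preliminary bounds.** Outside the boxes, $v_{n+1}=\gamma_{n+1}=\gamma_n$. In a box of generation $i$, we have $|H|,|H_\tau|,|H_v|\le\lambda_i$ and
$$(G_v-\delta_nH_v)(v_{n+1}-v_n)=\gamma_n-G-\delta_nG_\tau+\delta_n(H+\delta_nH_\tau).$$
The coefficient on the left is at least $1/4$, and $|G|\le3R_*$. By induction, $\gamma_n$ and $v_n$ stay $o(1)$ as $j_0\to\infty$, and
$$|\gamma_{n+1}-\gamma_n|\le2\lambda_i\delta_n,\qquad1\le\|F(x_n)\|\le2,\qquad\delta_0/2\le\delta_n\le\delta_0. \tag{5.4}$$
The first bound, summed over a time at most $3$, keeps $\gamma_n$ small. The last follows from $\|F(x_0)\|=1$.

Choose $J\ge j_0$ with
$$10^{-4}\ell_{J+1}<\delta_0\le10^{-4}\ell_J.$$
The value $\gamma_0\in\Gamma$ determines one node in each generation. We follow the iteration through their boxes in the order $j=J,J-1,\dots,j_0$.

We claim that at the first iterate with $r>2$ in generation $j$,
$$v=\gamma,\qquad|\gamma-\gamma_0|\le\epsilon_j/j, \tag{5.5}$$
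and that, if $j<J$,
$$\gamma/\epsilon_{j+1}+\tfrac14=k+\xi,\qquad k\in\mathbb Z,\quad-2\delta_0/\ell_{j+1}\le\xi\le0. \tag{5.6}$$

Consider $j=J$. Before $r=0$ the iterates have $v=\gamma_0$ and miss all boxes, because siblings have disjoint $v$-ranges. For $0\le r\le1$ they meet only generations greater than $J$. By (5.4), these change $\gamma$ by at most $\epsilon_J/J$. There are no boxes for $1<r<2$, so $v=\gamma$ on entry. This proves (5.5) for $J$.

Now assume the claim for $j$. By (5.1), $\mu=\gamma-m$ satisfies $-2R/j\le\mu<0$.

We say that the iteration is *in the cycle* if $b=R$ and $v_n-\gamma_n$ alternates between $0$ and $R$. These points lie on the lower and upper branches whenever $|\gamma_n-m|\le R/5$. So the cycle persists while that bound holds and $b=R$.

**Stage 1: $2<r\le3$.** Here $\phi=H=0$. Let $\tilde b\ge b(\tau_{n+1})$ be the linear extrapolation of $b$ from $\tau_n$. The upper, lower and middle branches give, respectively,
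$$w_{n+1}=\mu,\qquad w_{n+1}=\mu+\tilde b,\qquad w_{n+1}=(\mu+2\tilde b)/4.$$
All these values exceed $-R/2$. Once $b=R$, the iteration therefore either enters the cycle or settles at the root $w=(\mu+2R)/4$.

If $j=J$, it enters the cycle. Indeed, $w_n=\mu$ is on the lower branch, and
$$b(\tau_{n+1})\ge R\min\{1,\delta_n/\ell'\}\ge R/500>3|\mu|.$$
Hence $w_{n+1}$ is on the upper branch and $w_{n+2}=\mu$.

**Stage 2: $3<r\le5$.** Again $H=0$. Suppose the iteration has settled at the root, so that $j<J$ and (5.6) holds. We show that it is driven into the cycle.

On the middle branch use the variable $s=\zeta/\epsilon_{j+1}+1/4-k$. Each step solves the linearization of
$$s-\phi(\tau,s)=\xi.$$
We have $|\xi|\le2\cdot10^{-4}$, and $s_n=\xi$ up to and including the first iterate with $r>4$.

After that $b_1$ rises by $\delta_n/(3\ell')$ per step. By (5.4) and (5.6), this increment is greater than $3|\xi|$ and less than $0.002$. While $0<b_1\le0.32$, we have $\phi=b_1$ near $s=\xi$. A step from $\xi$ therefore goes to
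$$\xi+b_1(\tau_{n+1})>\tfrac23b_1(\tau_{n+1}).$$
If this point is at most $0.3$, the linearization of $\phi$ there is zero, and the next step returns to $\xi$. The alternation continues until an iterate lies in $(0.3,0.31)$.

On each interval $i+(0.3,0.5)$, $i\in\mathbb Z$, we have $\phi=\frac23(s-i-0.3)$. A step from this interval goes to
$$(-2i-1)+0.4+3\xi,$$
which lies in another such interval. Thus $i+1/3$ is multiplied by $-2$ at each step, for as long as the middle branch is used.

That branch is confined to $|w-R/2|\le R/6+o(R)$, and the root is at $R/2+o(R)$. So the iteration leaves the branch after $O(\log(1/\epsilon_{j+1}))=O(j^4)$ steps, at a point with $|w-R/2|\le R/3+o(R)$. There it uses the upper or lower branch and enters the cycle. The time elapsed since $r=4$ is $O(j^4\ell_{j+1})=o(\ell_j)$.

In every case, then, the iteration is in the cycle before $r=5$.

**Stage 3: $5<r\le8$, for $j>j_0$.** At the upper point of the cycle $H$ vanishes locally, so $\gamma$ does not change. At the lower point, $v_n=\gamma_n$ and $v_{n+1}=\gamma_{n+1}+R$. Hence (5.3) gives
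$$\gamma_{n+1}-\gamma_n=\delta_n\frac{H+\delta_nH_\tau+RH_v}{1-\delta_nH_v}.$$

Now let $s=\gamma/\epsilon_j+1/4$. By (5.1) in generation $j^2$, $\gamma_0/\epsilon_j$ is within $1/j^2$ of an integer $k'$. So by (5.5) the stage begins with $s=k'+1/4+o(1)$. We have $\lambda_jR/\epsilon_j=1/\ell_j$ and $\epsilon_j=o(R\ell')$. For $k'<s<k'+0.4$, a step from the lower point therefore changes $s$ by
$$\frac{\delta_n}{\ell_j}\,(-\iota+o(1)),\qquad\iota\in\{0,1\},$$
with $\iota=1$ whenever $\chi_{5,8}=1$.

The total upward drift is $o(1)$. By (5.4), the steps with $\iota=1$ would have total length more than $\ell_j/2$ if $s$ remained above $k'$. So $s$ reaches $[k'-2\delta_0/\ell_j,\,k']$. There the selected linearization of $H$ is zero, and $\gamma$ stops moving. At this point $|\gamma-\gamma_0|\le\epsilon_j\le\epsilon_{j-1}/(j-1)$.

For $8<r\le10$ we have $H=0$, and for $9<r\le10$ there is no box, so $v$ is reset to $\gamma$. This value lies in the $v$-range of the node's own rectangle. The iterates therefore miss the rectangles of its siblings and reach the box of its parent with $v=\gamma$. This proves (5.5) and (5.6) for $j-1$.

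**The root.** By Stages 1 and 2 the iteration enters the cycle in the root box, where $H=0$ and $b$ never decreases. In the cycle $|g(x_n)-c|=R_*$, so (2.4) gives $\delta_n\le\delta_0/R_*\le1$. For $\tau_n>1$,
$$y_{n+1}=\frac{1-\delta_n^2\chi'(\tau_n)}{1+\delta_n\chi(\tau_n)}\,y_n,$$
where $\chi'$ is the left derivative. The factor lies in $[0,1]$. Hence $\gamma_n$ moves monotonically toward $c$ and stays in $[-R_*/5,R_*/5]$. The last equation of (5.3) still holds, so the cycle persists forever and $\|F(x_n)\|\ge R_*$. This proves the theorem for $(N_1,N_2)=(2,1)$.

For larger dimensions, append equations $u_i'=-\chi(\tau)u_i$ and constraint components $g_i=v_i$, with arbitrary initial values. They contribute nothing to $F(x_n)$ while $\tau_n\le1$, and afterwards they can only increase its norm. The argument is unchanged, and each new variable adds one to the dimension of $\mathcal F$. This completes the proof of Theorem 5.2. □
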